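# Approximate Envelopes: A Sharp Rate and the Convergence of One-Dimensional Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Theory for envelope estimation supposes that a low-dimensional envelope exists, although a generic regression has none. We drop this assumption and measure a subspace by its deviance, the excess of the envelope objective function over its ideal value. If $M>0$ has condition number $\kappa$ and $U\ge0$ has rank at most $p$, then for every $u\ge p$ some subspace of dimension at most $u$ has deviance at most $(p\log\kappa)^2/(2u)$, whatever the ambient dimension. We find the exact asymptotic constant when the ambient dimension grows, the spectrum stays bounded away from $0$ and $\infty$, and the spectral measure has a limit whose density is nonsingular almost everywhere on its support. The least deviance is then asymptotic to $L^2/(16u)$, where $L$ is $p$ times the length of that support on the logarithmic scale. With each step solved globally, the 1D algorithm of Cook and Zhang reduces the signal part of the deviance at rate $1/u$. After a change to one line, it reduces the whole deviance at the optimal worst-case rate in $u$, up to a factor $\log^2u$. Neither bound involves the ambient dimension. Partial least squares and eigenvector selection admit no such bound on the deviance.

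## 1 Introduction

An envelope separates the variation that matters in a multivariate regression from the variation that does not. It was introduced for responses by Cook, Li and Chiaromonte (2010), and carried to partial reduction by Su and Cook (2011) and to predictors by Cook, Helland and Su (2013). Cook and Zhang (2016) showed that all three methods minimize one objective function, built from two $d\times d$ matrices $M>0$ and $U\ge0$. They also proposed the 1D algorithm, which constructs a subspace one direction at a time.

The guarantees that we know for this algorithm and its successors concern recovery of an exact envelope or of its dimension (Cook, Forzani and Su 2016; Zhang and Mai 2018; Zhang, Deng and Mai 2023). An exact envelope is fragile. If $M$ has distinct eigenvalues and no eigenvector is orthogonal to $\mathrm{span}(U)$, the envelope is all of $\mathbb R^d$. Low-dimensional envelope fits are nevertheless often adequate in practice, as in the spectroscopy example of Cook and Zhang. This raises two questions. How well can an arbitrary regression be described by an envelope of dimension $u$? And does a one-dimensional algorithm find such a description?

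We answer both in terms of the deviance of a subspace. In normal regression the deviance is twice the Kullback–Leibler divergence to the envelope model on that subspace. Let $U$ have rank at most $p$, and let $\ell$ be the logarithm of the smaller of the condition numbers of $M$ and $M+U$. A classical construction of Weyl and von Neumann gives a subspace of dimension at most $u$ with deviance at most $p^2\ell^2/(2u)$, for every $u\ge p$ and every $d$. Starting from this observation we make two advances.

First, we determine the asymptotic size of the least deviance. Let $d\to\infty$ with the logarithmic spectrum bounded, and suppose that the spectral measure of the pair converges to a limit whose density is nonsingular almost everywhere on its support. If $u$ then tends to infinity, the least deviance is asymptotic to $L^2/(16u)$, where $L$ is $p$ times the length of the support. The strength and shape of the signal do not enter. The same method shows that the deviances of partial least squares and of eigenvector selection stay bounded away from zero in this limit.

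Second, we prove convergence rates for one-dimensional algorithms that hold for every pair $(M,U)$, provided each step is solved globally. The 1D algorithm reduces the signal left outside its subspace at rate $p^2\ell^2/u$, apart from an initial phase that is logarithmic in the signal strength. A stepwise version, which differs in one line, reduces the whole deviance at rate $(\log u)^2/u$. The constants depend only on $p$, $\ell$ and the signal strength. No envelope or eigenvalue gap is assumed.

Section 2 reviews envelopes and defines the deviance. Section 3 studies the best subspace of a given dimension, and Section 4 studies the algorithms. Section 5 gives consequences for samples, and Section 6 concludes. All proofs are in the Appendix.

We use the following notation. For a subspace $\mathcal S\subseteq\mathbb R^d$, the matrices $\Gamma$ and $\Gamma_0$ are orthonormal bases of $\mathcal S$ and $\mathcal S^\perp$, and $P=\Gamma\Gamma^T$, $Q=I-P$. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. Vertical bars denote the determinant of a matrix or the Lebesgue measure of a set, and an empty determinant equals one. The condition number is $\kappa=\lambda_{\max}/\lambda_{\min}$. Throughout,

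$$
U=BB^T,\quad B\in\mathbb R^{d\times p},\quad \mathcal B=\mathrm{span}(B),\quad N=M+U,\quad \ell=\log\min\{\kappa(M),\kappa(N)\}.
$$

## 2 Review of envelopes

### 2.1 The envelope and the deviance

A subspace reduces $M$ if $QMP=0$. The envelope $\mathcal E_M(U)$ is the smallest reducing subspace of $M$ that contains $\mathcal B$. The objective function of Cook and Zhang (2016) is

$$
J(\mathcal S)=\log|\Gamma^TM\Gamma|+\log|\Gamma^TN^{-1}\Gamma|.
$$

**Definition 1.** The *deviance* of $\mathcal S$ is $\Delta(\mathcal S)=J(\mathcal S)+\Delta_0$, where $\Delta_0=\log|N|-\log|M|$. The least deviance over subspaces of dimension at most $u$ is $\Delta_u^*$.

The number $\Delta_0$ is the deviance of the zero subspace and measures the strength of the signal. The identity $|\Gamma^TC\Gamma|=|C|\,|\Gamma_0^TC^{-1}\Gamma_0|$, valid for $C>0$, gives

$$
\Delta(\mathcal S)=\log|\Gamma_0^TN\Gamma_0|+\log|\Gamma_0^TM^{-1}\Gamma_0|. \tag{2.1}
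$$

Following the decomposition of $J$ by Cook and Zhang, we write $\Delta=\Delta^{(1)}+\Delta^{(2)}$, with

$$
\begin{aligned}
\Delta^{(1)}(\mathcal S)&=\log|\Gamma^TM\Gamma|+\log|\Gamma^TM^{-1}\Gamma|,\\
\Delta^{(2)}(\mathcal S)&=\log|\Gamma_0^TN\Gamma_0|-\log|\Gamma_0^TM\Gamma_0|
=\log|I_p+B^T\Gamma_0(\Gamma_0^TM\Gamma_0)^{-1}\Gamma_0^TB|.
\end{aligned}
$$

Both parts are nonnegative. The *coupling part* $\Delta^{(1)}$ vanishes exactly when $\mathcal S$ reduces $M$. The *signal part* $\Delta^{(2)}$ vanishes exactly when $\mathcal S\supseteq\mathcal B$.

Two properties will be used repeatedly.

*Symmetry.* Replacing $(M,N)$ by $(N^{-1},M^{-1})$ changes none of $J$, $\Delta$, $\ell$ and $\mathrm{rank}(N-M)$.

*Deflation.* Put

$$
M_{\mathcal S}=(\Gamma_0^TM^{-1}\Gamma_0)^{-1},\qquad N_{\mathcal S}=\Gamma_0^TN\Gamma_0,
$$

so that $0<M_{\mathcal S}\le N_{\mathcal S}$. Let $J_{\mathcal S}$ and $\Delta_{\mathcal S}$ be the objective function and deviance of this smaller pair. By (2.1), for every subspace $\mathcal W$ of the smaller space,

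$$
\Delta(\mathcal S\oplus\Gamma_0\mathcal W)=\Delta_{\mathcal S}(\mathcal W)=\Delta(\mathcal S)+J_{\mathcal S}(\mathcal W). \tag{2.2}
$$

An eigenvector of $N_{\mathcal S}$ has $J_{\mathcal S}\le0$. Hence for $u\le d$ the value $\Delta_u^*$ is attained in dimension exactly $u$, at the global minimum of $J$ on the Grassmann manifold.

### 2.2 Interpretation and an example

Let $X\in\mathbb R^p$ and $Y\in\mathbb R^d$ be jointly normal, with $M=\mathrm{var}(Y\mid X)$ and $N=\mathrm{var}(Y)$. The envelope model on $\mathcal S$ says that $\Gamma_0^TY$ is independent of $(X,\Gamma^TY)$. By (2.1), $\Delta(\mathcal S)/2$ is the mutual information between these two vectors. It is therefore the least Kullback–Leibler divergence from the true distribution to that model. Predictor envelopes are obtained by exchanging the roles of $X$ and $Y$. With sample covariance matrices in place of $M$ and $N$, $n\Delta_u^*$ is the likelihood ratio statistic for envelope dimension $u$.

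For an example, take longitudinal responses with $M_{ij}=\rho^{|i-j|}$, $0<\rho<1$, and a treatment that affects only the first measurement, so that $B=e_1$. The matrix $M^{-1}$ is tridiagonal with nonzero off-diagonal entries, and so the envelope is $\mathbb R^d$. Keeping the first $u$ measurements gives deviance $-\log(1-\rho^2)$ for every $1\le u<d$, with no improvement as $u$ grows. Proposition 2 will show that the best subspace has deviance asymptotic to $(\operatorname{artanh}\rho)^2/u$ when $d$ and then $u$ tend to infinity.

## 3 The best approximate envelope

### 3.1 A bound for every pair

**Proposition 1.** *For every integer $j\ge1$ there is a subspace $\mathcal S$ with*

$$
\dim\mathcal S\le pj,\qquad \Delta(\mathcal S)\le\frac{p\ell^2}{4j}.
$$

*In particular, $\Delta_u^*\le p^2\ell^2/(2u)$ for every $u\ge p$.*

The subspace is obtained by cutting the logarithmic spectrum into $j$ equal intervals and projecting $\mathcal B$ onto each spectral subspace. This is the construction in the Weyl–von Neumann theorem (von Neumann 1935; Kato 1976, Section X.2).

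### 3.2 The sharp constant

Let $A=\log M$ have eigenvalues $x_i$ and orthonormal eigenvectors $v_i$. The *spectral measure* of the pair is the $p\times p$ matrix measure $\sum_iB^Tv_iv_i^TB\,\delta_{x_i}$. We consider sequences of pairs with $d\to\infty$.

**Condition S.** The number $p$ is fixed, the eigenvalues of $A$ stay in a fixed bounded interval, and the spectral measures converge weakly to a matrix measure $\mu$.

Let $E$ be the support of $\mu$, let $W(x)$ be the density of its absolutely continuous part, and put

$$
L=\int\mathrm{rank}\,W(x)\,dx.
$$

**Proposition 2.** *Assume Condition S.*

*(i) We have $\displaystyle\liminf_{u\to\infty}\,\liminf_{d\to\infty}\,u\Delta_u^*\ge L^2/16$.*

*(ii) If $W(x)$ is nonsingular for almost every $x\in E$, then $L=p|E|$ and*

$$
\lim_{u\to\infty}\,\liminf_{d\to\infty}\,u\Delta_u^*=\lim_{u\to\infty}\,\limsup_{d\to\infty}\,u\Delta_u^*=\frac{L^2}{16}.
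$$

The measure $\mu$ may have a singular part in both statements. In (ii), finitely many isolated eigenvalues contribute nothing to the limit, however much signal they carry.

In the example of Section 2.2, $M^{-1}$ converges to a half-line tridiagonal matrix whose coefficients are constant after the first diagonal entry. The spectral density of $e_1$ is positive inside the band. Thus $E=[-2\operatorname{artanh}\rho,\,2\operatorname{artanh}\rho]$ and $L^2/16=(\operatorname{artanh}\rho)^2$. Direct sums of $p$ copies of this example show that, for large $u$, Proposition 1 has the correct order in $p$, $\ell$ and $u$.

### 3.3 Connections with previous work

Several methods used in the envelope literature produce subspaces with

$$
\dim(\mathcal S+M\mathcal S)\le\dim\mathcal S+p, \tag{3.1}
$$

or equivalently $\mathrm{rank}(QMP)\le p$. A sufficient condition is $\mathcal S\subseteq\mathcal B+M\mathcal S$.

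This condition holds for any span of eigenvectors of $M$ and $N$, since $\mathcal B+N\mathcal S=\mathcal B+M\mathcal S$. It therefore covers principal components, the method of Zhang, Deng and Mai (2023) and the starting values of Cook, Forzani and Su (2016). It also holds for SIMPLS (de Jong 1993). There the next direction maximizes $w^TUw$ over unit vectors orthogonal to $N\mathcal S$. While the maximum is positive, the Lagrange condition places $w$ in $\mathcal B+N\mathcal S$.

**Proposition 3.** *Assume Condition S and $L>0$. There is a constant $c>0$ such that, for every fixed $u$ and every sequence of subspaces of dimension at most $u$ satisfying (3.1), $\liminf_{d\to\infty}\Delta(\mathcal S)\ge c$.*

Proposition 3 concerns the approximation of an envelope. It does not say that these methods predict poorly.

Propositions 2(i) and 3 rest on one inequality, Lemma A2. As the deviance tends to zero, the singular values of $QAP$ must still sum to at least $L/4$ in the limit. Their sum of squares can be small only if this total is spread over many directions.

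That absolutely continuous spectrum obstructs small trace-norm commutators is classical; see Putnam (1967) and Voiculescu (1979). Voiculescu's formula for positive contractions corresponds to the lower bound $L/(2\pi)$. The sharp value $L/4$ uses the fact that $P$ is a projection. The same constant occurs in bounds on the absolutely continuous spectrum of Jacobi matrices (Deift and Simon 1983; Shamis and Sodin 2011).

## 4 One-dimensional algorithms

The link between one direction and many is the following inequality. We write $J(w)$ for $J(\mathrm{span}(w))$.

**Proposition 4.** *For every subspace $\mathcal W$,*

$$
J(\mathcal W)\ge\dim(\mathcal W)\,\min_{\|w\|=1}J(w).
$$

No subspace, therefore, gains more per dimension than the best single direction. We apply this to two versions of a sequential algorithm.

**Algorithm 1.** Set $\mathcal S_0=\{0\}$. For $k=0,\dots,u-1$, where $u\le d$:

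1. Let $G_{0k}$ be an orthonormal basis of $\mathcal S_k^\perp$ and put $N_k=G_{0k}^TNG_{0k}$.
2. Put $M_k=G_{0k}^TMG_{0k}$ in the *1D version*, or $M_k=(G_{0k}^TM^{-1}G_{0k})^{-1}$ in the *stepwise version*.
3. Let $w$ be a global minimizer of $D_k(w)=\log(w^TM_kw)+\log(w^TN_k^{-1}w)$ over unit vectors.
4. Put $g_{k+1}=G_{0k}w$ and $\mathcal S_{k+1}=\mathcal S_k+\mathrm{span}(g_{k+1})$.

The 1D version is the algorithm of Cook and Zhang (2016). By (2.2), the stepwise version is ordinary forward selection on $J$. The next two propositions hold for every $M>0$, every $U\ge0$ of rank at most $p$, and every way of breaking ties.

**Proposition 5.** *Let $0<\varepsilon\le\Delta_0$. The 1D version satisfies $\Delta^{(2)}(\mathcal S_u)\le\varepsilon$ whenever*

$$
u\ge\frac{p^2\ell^2}{\varepsilon}+2p\log\frac{\Delta_0}{\varepsilon}.
$$

**Proposition 6.** *For $1\le u\le d$, the stepwise version satisfies*

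$$
\Delta(\mathcal S_u)\le\frac1u\Big\{\sqrt{2p\Delta_0}+\frac{p\ell}{2}(1+\log u)\Big\}^2 .
$$

By Proposition 2, no algorithm can improve the worst-case dependence on $u$ in Proposition 6 by more than the factor $\log^2u$.

**Remark 1.** Step 3 is a search over one real variable. By the inequality of arithmetic and geometric means,

$$
\min_wD_k(w)=2\log\min_{t>0}\lambda_{\min}\{(tM_k+t^{-1}N_k^{-1})/2\},
$$

and an eigenvector for the smallest eigenvalue at the optimal $t$ is a global minimizer.

**Remark 2.** Proposition 5 concerns only the signal part. The 1D version discards the coupling between $\mathcal S_k$ and its complement, and we make no claim about its $\Delta^{(1)}$.

**Remark 3.** The recursion behind Proposition 5 is of the kind used for greedy approximation by Jones (1992) and Barron (1993). It is not enough for Proposition 6, because the rank of $N_k-M_k$ can grow to $p+k$ in the stepwise version. The additional fact we need is that $\mathcal S_k$ lies in a subspace of dimension at most $2k+p$ that satisfies (3.1). That larger subspace has the structure of a rational Krylov space (Ruhe 1984).

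## 5 Sample versions

The preceding results are deterministic, so they apply equally to estimates $\widehat M>0$ and $\widehat U\ge0$. We mark quantities computed from these estimates with a hat. In this section $\widehat M$ is the residual covariance matrix from the least squares fit of $Y$ on $X$, and $\widehat N$ is the sample covariance matrix of $Y$, both with divisor $n$.

### 5.1 Estimating an approximate envelope

**Proposition 7.** *Let $(X_i,Y_i)$, $i\le n$, be a random sample from a nonsingular normal distribution on $\mathbb R^{p+d}$. Let $t>0$, suppose that $\delta=(\sqrt{d+p}+t)/\sqrt{n-1}<1$, and put $\tau=2\operatorname{artanh}\delta$. With probability at least $1-2e^{-t^2/2}$, we have $\widehat\ell\le\ell+2\tau$ and*

$$
\Big|\sqrt{\Delta(\mathcal S)}-\sqrt{\widehat\Delta(\mathcal S)}\Big|\le\tau\sqrt{p+\dim\mathcal S}\qquad\text{for all subspaces }\mathcal S.
$$

Let $\widehat{\mathcal S}_u$ be the output of the stepwise version on the sample. If $p$, $\ell$ and $\Delta_0$ are bounded and $d/n\to0$, then Propositions 6 and 7 give

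$$
\Delta(\widehat{\mathcal S}_u)=O_p\Big\{\frac{(1+\log u)^2}{u}+\frac{ud}{n}\Big\}.
$$

Hence the mutual information between the discarded responses and everything retained tends to zero whenever $u\to\infty$ and $ud/n\to0$. The dimension $u$ may grow arbitrarily slowly, and no exact envelope is required.

### 5.2 Selecting the dimension

Let $\widehat u$ minimize $n\widehat\Delta_u^*+c_nu$ over $0\le u\le d$, where $c_n>0$. AIC has $c_n=2p$ and BIC has $c_n=p\log n$.

**Proposition 8.** *(i) For every data set with $\widehat M>0$,*

$$
\widehat u\le p+p\,\widehat\ell\,\sqrt{n/c_n}.
$$

*(ii) Suppose that the $Y_i$ are independent $N(0,I_d)$ vectors, the centered design is nonrandom and has fixed rank $p$, $d/n\to y\in(0,1)$ and $c_n=o(n)$. Then $\widehat u\to\infty$ in probability, although the true envelope is $\{0\}$.*

BIC is consistent when $d$ is fixed (Zhang and Mai 2018). By part (i), it must report a large reduction whenever $d$ is much larger than $p+\widehat\ell\sqrt{np/\log n}$, whatever the true dimension. In that range a small value of $\widehat u/d$ is not evidence for an exact envelope.

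## 6 Conclusion

A regression with bounded $p$ and $\ell$ is within deviance $O(1/u)$ of an envelope model of dimension $u$. Under the spectral conditions of Proposition 2(ii), the exact constant is $L^2/16$. Stepwise one-dimensional optimization attains the rate up to a logarithmic factor, while methods satisfying (3.1) do not converge uniformly in $d$. Small deviance does not by itself imply a gain in efficiency, and we have not claimed one.

Two questions remain open. We do not know whether the logarithm in Proposition 6 is necessary. We also do not know the asymptotic worst-case constant multiplying $p^2\ell^2/u$ over all pairs; Propositions 1 and 2 place it between $1/16$ and $1/4$.

## A Appendix: Proofs and Technical Details

### A.1 Proposition 1

Suppose first that $\mathcal S$ lies in a spectral subspace of $A=\log M$ belonging to an interval of length $h$. Rescaling $M$ does not change $\Delta^{(1)}$, so we may take the interval to be $[-h/2,h/2]$. Then $\Gamma^T(M+M^{-1})\Gamma\le2\cosh(h/2)I$. By concavity of the log determinant,

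$$
\Delta^{(1)}(\mathcal S)\le2\log\big|\tfrac12\Gamma^T(M+M^{-1})\Gamma\big|\le2\dim(\mathcal S)\log\cosh(h/2)\le\dim(\mathcal S)\,h^2/4. \tag{A1}
$$

Also, $\Delta^{(1)}$ is additive over subspaces lying in mutually orthogonal spectral subspaces, because both matrices in its definition are then block diagonal.

By symmetry we may assume $\ell=\log\kappa(M)$. Partition the spectrum of $A$ into $j$ groups, each contained in an interval of length $\ell/j$, with spectral projections $P_1,\dots,P_j$. The subspace $\mathcal S=\sum_iP_i\mathcal B$ contains $\mathcal B$ and has dimension at most $pj$. Hence

$$
\Delta(\mathcal S)=\Delta^{(1)}(\mathcal S)\le pj(\ell/j)^2/4.
$$

For the last statement take $j=\lfloor u/p\rfloor\ge u/(2p)$. ∎

### A.2 Proposition 2(i)

We need two lemmas. Let $\Pi$ be the orthogonal projection of the complex space $L^2(\mathbb R)$ onto the functions with nonnegative frequencies:

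$$
\Pi f(x)=\frac12f(x)+\frac{i}{2\pi}\,\mathrm{p.v.}\!\int\frac{f(y)}{x-y}\,dy.
$$

For a bounded measurable set $F$, let $T_F$ be the compression of $\Pi$ to $L^2(F)$ and let $e=1_F$. Then $0\le T_F\le I$. If $A$ denotes multiplication by $x$, the displayed formula gives

$$
AT_F-T_FA=\frac{i}{2\pi}\,ee^*. \tag{A2}
$$

**Lemma A1.** *For every integer $k\ge0$, $\langle e,T_F^ke\rangle=|F|/(k+1)$.*

*Proof.* We use the cyclic argument of Spitzer (1956). For a bounded function $w$ with bounded support, put $I_k(w)=\int(w\Pi)^kw\,dx$, where $w\Pi$ is the map $f\mapsto w\cdot\Pi f$.

If $w$ is smooth, write $w(x)=\int\tilde w(t)e^{itx}dt$. Then $I_k(w)$ is $2\pi$ times the integral of $\tilde w(t_0)\cdots\tilde w(t_k)$ over the part of the hyperplane $t_0+\dots+t_k=0$ on which

$$
t_0>0,\quad t_0+t_1>0,\quad\dots,\quad t_0+\dots+t_{k-1}>0.
$$

The integral converges absolutely, and the integrand is invariant under cyclic shifts. For almost every point of the hyperplane, exactly one of its $k+1$ cyclic shifts satisfies the inequalities, namely the shift that starts after the smallest partial sum. Without the inequalities the same expression equals $\int w^{k+1}$. Thus $I_k(w)=\int w^{k+1}/(k+1)$.

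Now approximate $1_F$ almost everywhere by uniformly bounded smooth functions supported in a fixed bounded set. The multiplication operators converge strongly and the functions converge in $L^2$. The identity therefore holds for $w=1_F$, which is the claim. ∎

**Lemma A2.** *Let $\mu$ be a compactly supported, positive semidefinite $p\times p$ matrix measure whose absolutely continuous part has density $W$. For $\nu\ge1$, let $A_\nu$ be a self-adjoint operator on a Hilbert space $\mathcal H_\nu$, with $\sup_\nu\|A_\nu\|<\infty$. Let $B_\nu:\mathbb C^p\to\mathcal H_\nu$ satisfy $B_\nu^*f(A_\nu)B_\nu=\int f\,d\mu$ for continuous $f$. Let $P_\nu$ be orthogonal projections of finite rank, with $Q_\nu=I-P_\nu$. If $\|Q_\nu B_\nu\|\to0$ and $\|Q_\nu A_\nu P_\nu\|\to0$, then*

$$
\liminf_{\nu\to\infty}\|Q_\nu A_\nu P_\nu\|_1\ge\frac14\int\mathrm{rank}\,W(x)\,dx.
$$

*Proof.* We drop the index $\nu$. By the spectral theorem, the closed span of the ranges of $A^kB$, $k\ge0$, reduces $A$ and can be identified with the fixed space $L^2(\mu)$. Since

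$$
\|QA^{k+1}B\|\le\|A\|\,\|QA^kB\|+\|QAP\|\,\|A^kB\|,
$$

induction gives $\|QA^kB\|\to0$ for every $k$. By density,

$$
\|Qz\|\to0\qquad\text{for every }z\in L^2(\mu). \tag{A3}
$$

Let $F_j=\{x:\mathrm{rank}\,W(x)\ge j\}$ for $j\le p$, and let $L=\sum_j|F_j|=\int\mathrm{rank}\,W$. Diagonalizing $W(x)$ measurably identifies the absolutely continuous part of $L^2(\mu)$ with $\bigoplus_jL^2(F_j)$, on which $A$ is multiplication by $x$. Let $T=\bigoplus_jT_{F_j}$ on this part and $T=0$ on its orthogonal complement. Let $e_j=1_{F_j}$ in the $j$th summand. By (A2),

$$
AT-TA=\frac{i}{2\pi}\sum_je_je_j^*.
$$

Fix a continuous function $f$ on $[0,1]$ with $0\le f(s)\le\{s(1-s)\}^{-1/2}$. Put $C=PTP$ and $H=Pf(C)P$. We have

$$
P(AT-TA)P=(PAP\,C-C\,PAP)+PAQTP-PTQAP.
$$

Multiply by $H$ and take traces. The first bracket contributes zero, because $H$ commutes with $C$ and all terms have finite rank. Hence

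$$
\frac1{2\pi}\sum_j\langle e_j,He_j\rangle\le2\,\|QAP\|_1\,\|QTPH\|.
$$

Since $T^2\le T$,

$$
(QTPH)^*(QTPH)=H(PT^2P-C^2)H\le H(C-C^2)H\le I.
$$

Therefore $\|QAP\|_1\ge(4\pi)^{-1}\sum_j\langle e_j,He_j\rangle$.

Applying (A3) to $e_j,Te_j,\dots,T^ke_j$ and using Lemma A1, we get

$$
\langle e_j,PC^kPe_j\rangle\to\langle e_j,T^ke_j\rangle=|F_j|\int_0^1s^k\,ds.
$$

Uniform approximation of $f$ by polynomials now gives $\sum_j\langle e_j,He_j\rangle\to L\int_0^1f$. Thus $\liminf\|QAP\|_1\ge(4\pi)^{-1}L\int_0^1f$. Finally let $f$ increase to $\{s(1-s)\}^{-1/2}$, whose integral is $\pi$. ∎

*Proof of Proposition 2(i).* We first compare the deviance with the norms in Lemma A2. Let $\alpha_i\ge1$ be the eigenvalues of $(\Gamma^TM\Gamma)(\Gamma^TM^{-1}\Gamma)$. Writing $P$ in an eigenbasis of $A$,

$$
\begin{aligned}
\|QAP\|_F^2&=\tfrac12\sum_{i,j}P_{ij}^2(x_i-x_j)^2\le\sum_{i,j}P_{ij}^2\{\cosh(x_i-x_j)-1\}\\
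&=\mathrm{tr}(PMPM^{-1})-\mathrm{tr}\,P=\sum_i(\alpha_i-1)\le e^{\Delta^{(1)}(\mathcal S)}-1.
\end{aligned}\tag{A4}
$$

The second formula for $\Delta^{(2)}$ gives

$$
\log\{1+\|QB\|_F^2/\lambda_{\max}(M)\}\le\Delta^{(2)}(\mathcal S)\le\|QB\|_F^2/\lambda_{\min}(M). \tag{A5}
$$

Next we pass to the limit in $d$. Fix $u$, and take subspaces of dimension at most $u$ whose deviances tend to a finite limit $\varepsilon$ along a subsequence. We may assume that their dimension is constant. The spectral measures of $A$ with respect to the columns of $(B,\Gamma)$ have bounded mass and bounded support. A further subsequence therefore converges weakly, to $\tilde\mu$ say.

On $L^2(\tilde\mu)$ let $A$ be multiplication by $x$. The constant coordinate functions define $B$, with spectral measure $\mu$, and $\Gamma$, with orthonormal columns. Put $P=\Gamma\Gamma^*$. For real continuous $f$, the quantities

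$$
\|QB\|_F^2=\mathrm{tr}(B^*B)-\|\Gamma^*B\|_F^2,\qquad
\Gamma^*f(A)Qf(A)\Gamma=\Gamma^*f(A)^2\Gamma-\{\Gamma^*f(A)\Gamma\}^2 \tag{A6}
$$

are the limits of their finite-dimensional counterparts. Let $\Lambda$ bound the eigenvalues of $M$ along the sequence. By (A4) and (A5), the limit satisfies

$$
\mathrm{rank}\,P\le u,\qquad\|QAP\|_F^2\le e^{\varepsilon}-1,\qquad\|QB\|_F^2\le\Lambda(e^\varepsilon-1). \tag{A7}
$$

Carry this out for each $u$ with $\varepsilon=\varepsilon_u=\liminf_d\Delta_u^*$. Proposition 1 gives $\varepsilon_u\to0$, so Lemma A2 applies to the resulting sequence. By the Cauchy–Schwarz inequality,

$$
\frac{L^2}{16}\le\liminf_u\|QAP\|_1^2\le\liminf_u\,u(e^{\varepsilon_u}-1)=\liminf_u\,u\varepsilon_u.\qquad∎
$$

### A.3 Proposition 2(ii)

Only the upper bound remains. We first treat Lebesgue measure, using a scaling function of the type introduced by Meyer (1992).

**Lemma A3.** *For each $m\ge1$ there are continuous real functions $\psi_1,\dots,\psi_m$, orthonormal in $L^2[0,1]$, whose span contains the constants, and points $t_j$, such that*

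$$
V_m:=\sum_{j=1}^m\int_0^1(t-t_j)^2\psi_j(t)^2\,dt\le\frac{1+O(m^{-1/2})}{16m}.
$$

*Proof.* Let

$$
\phi(x)=\frac1{2\pi}\int_{-2\pi}^{2\pi}\cos(\xi/4)e^{i\xi x}\,d\xi=\frac{4\cos2\pi x}{\pi(1-16x^2)}.
$$

This function is even and is $O(x^{-2})$. Its integer translates are orthonormal, because $\cos^2(\xi/4)+\cos^2\{(\xi-2\pi)/4\}=1$. They sum to one by Poisson summation. By Plancherel's theorem,

$$
\int x^2\phi(x)^2\,dx=\frac1{2\pi}\int_{-2\pi}^{2\pi}\frac{\sin^2(\xi/4)}{16}\,d\xi=\frac1{16}.
$$

For $j\le m$ put $\theta_j=j-\frac12$ and $\Theta_j=\{\pm\theta_j\}+2m\mathbb Z$. The sets $\Theta_j$ partition $\mathbb Z+\frac12$. Define $\chi_j(x)=\sum_{\theta\in\Theta_j}\phi(x-\theta)$. These functions are continuous, sum to one, and are invariant under reflection at $0$ and at $m$. Unfolding the reflections gives

$$
\int_0^m\chi_j\chi_i=\int_{\mathbb R}\phi(x-\theta_j)\chi_i(x)\,dx=\delta_{ij}.
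$$

We bound the $L^2[0,m]$ norm of $(x-\theta_j)\chi_j$ term by term.

- The term $\theta=\theta_j$ contributes at most $1/4$.
- For $\theta=-\theta_j$ and $\theta=2m-\theta_j$ we have $|x-\theta_j|\le|x-\theta|$ on $[0,m]$. These terms contribute $O(\theta_j^{-1/2})$ and $O\{(m-\theta_j)^{-1/2}\}$.
- The remaining points come in pairs at distance at least $km$ from $[0,m]$, for $k\ge1$. They contribute $\sum_kO\{m^{3/2}(km)^{-2}\}=O(m^{-1/2})$.

Squaring and summing over $j$ gives at most $m/16+O(\sqrt m)$. Take $\psi_j(t)=\sqrt m\,\chi_j(mt)$ and $t_j=\theta_j/m$. ∎

*Proof of Proposition 2(ii).* Fix $m$. For each $h>0$, partition the line into half-open intervals of length $h$ whose endpoints are not atoms of $\mu$. Let $\mathcal I_h$ be the set of intervals that meet $E$. Since $E$ is compact, $h\,\#\mathcal I_h\to|E|$ as $h\to0$.

For $I=[a,a+h)\in\mathcal I_h$, let $Z=(A-a)/h$ on the range of $1_I(A)$. Let $\mathcal S_I$ be spanned by the columns of $\psi_j(Z)1_I(A)B$, $j\le m$, and put $\mathcal S=\sum_I\mathcal S_I$. Then $\dim\mathcal S\le mp\,\#\mathcal I_h$.

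The subspace $\mathcal S$ contains the columns of each $1_I(A)B$. The spectral mass outside the intervals tends to zero as $d\to\infty$, so $\Delta^{(2)}(\mathcal S)\to0$ by (A5).

For $x\in I\in\mathcal I_h$ put $c_h(x)=h^{-2}\limsup_d\Delta^{(1)}(\mathcal S_I)$, and put $c_h=0$ elsewhere. By (A1) and additivity,

$$
0\le c_h\le mp/4,\qquad\limsup_d\Delta(\mathcal S)\le h\int c_h(x)\,dx. \tag{A8}
$$

We next bound $c_h(x)$ as $h\to0$. If $\Gamma$ is an orthonormal basis of $\mathcal S_I$, Taylor expansion gives

$$
\Delta^{(1)}(\mathcal S_I)=\log|\Gamma^Te^{hZ}\Gamma|+\log|\Gamma^Te^{-hZ}\Gamma|
=h^2\big[\mathrm{tr}(\Gamma^TZ^2\Gamma)-\mathrm{tr}\{(\Gamma^TZ\Gamma)^2\}\big]+O(h^3). \tag{A9}
$$

The error constant depends only on $mp$, because $0\le Z\le I$.

Let $K$ be the matrix of spanning columns of $\mathcal S_I$, and let $\psi=(\psi_1,\dots,\psi_m)^T$. For $k=0,1,2$, as $d\to\infty$,

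$$
h^{-1}K^TZ^kK\to R_k:=h^{-1}\int_It^k\,\psi(t)\psi(t)^T\otimes\mu(dy),\qquad t=(y-a)/h.
$$

By the Lebesgue differentiation theorem, for almost every $x$ the total variation of $\mu(dy)-W(x)\,dy$ on the interval containing $x$ is $o(h)$. For almost every $x\in E$, therefore,

$$
R_k\to\Big(\int_0^1t^k\psi\psi^Tdt\Big)\otimes W(x),\qquad W(x)>0.
$$

In particular $R_0$ is nonsingular for small $h$. The bracket in (A9) then tends, as $d\to\infty$, to $\mathrm{tr}(R_0^{-1}R_2)-\mathrm{tr}\{(R_0^{-1}R_1)^2\}$. It follows that

$$
\lim_{h\to0}c_h(x)=p\Big\{\sum_j\int t^2\psi_j^2-\sum_{i,j}\Big(\int t\psi_i\psi_j\Big)^2\Big\}\le pV_m.
$$

The inequality is obtained by dropping the terms with $i\ne j$ and bounding each variance by the second moment about $t_j$.

Outside $E$, $c_h(x)=0$ for small $h$. Dominated convergence in (A8) gives

$$
\limsup_d\Delta(\mathcal S)\le h\{p|E|V_m+o(1)\}.
$$

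Given $\eta>0$ and $u$, take $h=mp(|E|+\eta)/u$. For large $u$ we have $\dim\mathcal S\le u$, and so

$$
\limsup_u\,\limsup_d\,u\Delta_u^*\le p^2|E|(|E|+\eta)\,mV_m.
$$

Let $\eta\to0$ and $m\to\infty$, and apply Lemma A3. ∎

### A.4 Proposition 3

Suppose that no such $c$ exists. For each $\nu\ge1$ there are then an integer $u_\nu$ and a sequence of subspaces of dimension at most $u_\nu$, satisfying (3.1), with $\liminf_d\Delta(\mathcal S)<1/\nu$.

Form the limit as in Section A.2. It satisfies (A7) with $\varepsilon<1/\nu$. Rank cannot increase in a limit, so (A6) with $f=\exp$ gives $\mathrm{rank}(Qe^AP)\le p$.

As $\nu\to\infty$, $\|AP-PA\|=\|QAP\|\to0$. The operators $A$ are uniformly bounded, so the exponential series gives $\|Qe^AP\|\to0$. The rank bound then gives $\|Qe^AP\|_1\to0$.

Now apply Lemma A2 to $e^A$, whose spectral measure is the image of $\mu$ under the exponential. It yields

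$$
\liminf_\nu\|Qe^AP\|_1\ge\frac14\int e^x\,\mathrm{rank}\,W(x)\,dx>0,
$$

which is a contradiction. ∎

### A.5 Proposition 4

We show that if $F$ and $G$ are positive definite $m\times m$ matrices and

$$
c^2=\min_{\|w\|=1}(w^TFw)(w^TGw),\qquad c>0,
$$

then $|F|\,|G|\ge c^{2m}$. The proposition follows by taking the compressions of $M$ and $N^{-1}$ to $\mathcal W$.

The case $m=1$ is immediate, and we use induction. By the inequality of arithmetic and geometric means,

$$
H(t)=tF+t^{-1}G-2cI\ge0\qquad(t>0).
$$

Rotate so that the first coordinate vector is a minimizer. Replace $(F,G)$ by $(sF,G/s)$ so that $F_{11}=G_{11}=c$. Then $H(1)_{11}=0$, so the first column of $H(1)$ vanishes. Thus $F_{21}=-G_{21}=r$, say.

Let $\tilde F=F_{22}-rr^T/c$ and $\tilde G=G_{22}-rr^T/c$ be the Schur complements. For $t\ne1$ we have $H(t)_{11}=c(t+t^{-1}-2)>0$ and $H(t)_{21}=(t-t^{-1})r$. Since $(t-t^{-1})^2=(t+t^{-1}-2)(t+t^{-1}+2)$, the Schur complement of $H(t)$ is

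$$
t\tilde F+t^{-1}\tilde G-2cI-2rr^T/c\ge0.
$$

By continuity, $t\tilde F+t^{-1}\tilde G\ge2cI$ for all $t>0$. Minimizing over $t$ gives $(w^T\tilde Fw)(w^T\tilde Gw)\ge c^2$ for all unit vectors $w$. The induction hypothesis gives $|F|\,|G|=c^2|\tilde F|\,|\tilde G|\ge c^{2m}$. ∎

### A.6 Proposition 5

For $\gamma\ge0$,

$$
\inf_{j\ge1}\Big(pj\gamma+\frac{p\ell^2}{4j}\Big)\le p\gamma+p\ell\sqrt\gamma. \tag{A10}
$$

To see this, take $j=\lfloor\ell/(2\sqrt\gamma)\rfloor+1$ if $\gamma>0$, and let $j\to\infty$ if $\gamma=0$.

In either version of Algorithm 1, put $\gamma_k=-\min_wD_k(w)$. An eigenvector of $N_k$ shows that $\gamma_k\ge0$.

In the 1D version let $s_k=\Delta^{(2)}(\mathcal S_k)=\log|N_k|-\log|M_k|$. For the pair $(M_k,N_k)$, the selected direction has deviance $s_k-\gamma_k$ and signal part $s_{k+1}$. Hence $s_{k+1}\le s_k-\gamma_k$.

Compression increases neither the rank of $N-M$ nor the two condition numbers. Propositions 1 and 4, applied to $(M_k,N_k)$, therefore give $s_k\le pj\gamma_k+p\ell^2/(4j)$ for every $j$. By (A10), $s_k\le p\gamma_k+p\ell\sqrt{\gamma_k}$. This implies

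$$
s_k^2\le\gamma_k(p^2\ell^2+2ps_k),
$$

by squaring $s_k-p\gamma_k$ when it is nonnegative, and directly otherwise.

The function $\Phi(s)=p^2\ell^2/s+2p\log(\Delta_0/s)$ is convex and strictly decreasing, and $\Phi(s_0)\ge0$. While $s_{k+1}>0$,

$$
\Phi(s_{k+1})-\Phi(s_k)\ge\gamma_k|\Phi'(s_k)|=\gamma_k(p^2\ell^2+2ps_k)/s_k^2\ge1.
$$

If $s_u>\varepsilon$, it follows that $u\le\Phi(s_u)<\Phi(\varepsilon)$, contrary to the hypothesis. ∎

### A.7 Proposition 6

The stepwise version depends only on $J$. By symmetry we may therefore assume $\ell=\log\kappa(M)$. Write $\Delta_k=\Delta(\mathcal S_k)$, so that $\Delta_{k+1}=\Delta_k-\gamma_k$ by (2.2).

*Step 1: a larger subspace satisfying (3.1).* Let $w$ be the minimizer at step $k$. Put $\alpha=w^TM_kw$ and $\beta=w^TN_k^{-1}w$. The Lagrange condition is

$$
M_kw/\alpha+N_k^{-1}w/\beta=2w. \tag{A11}
$$

Define

$$
z_{k+1}=G_{0k}N_k^{-1}w,\qquad\mathcal K_k=\mathcal B+\mathrm{span}(g_1,z_1,\dots,g_k,z_k).
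$$

Since $G_{0k}^TNz_{k+1}=w$, we have $Nz_{k+1}-g_{k+1}\in\mathcal S_k$. Hence $Mz_{k+1}\in\mathcal S_{k+1}+\mathcal B\subseteq\mathcal K_{k+1}$.

Let $G_k$ be an orthonormal basis of $\mathcal S_k$. The Schur complement identity reads

$$
G_{0k}M_kG_{0k}^T=M-MG_k(G_k^TMG_k)^{-1}G_k^TM,
$$

where the last term is absent for $k=0$. Thus $Mg_{k+1}-G_{0k}M_kw\in M\mathcal S_k$. By (A11),

$$
Mg_{k+1}\in\mathrm{span}(g_{k+1},z_{k+1})+M\mathcal S_k.
$$

Induction gives $M\mathcal S_k\subseteq\mathcal K_k$. Altogether,

$$
\mathcal S_k+\mathcal B\subseteq\mathcal K_k,\qquad\dim\mathcal K_k\le2k+p,\qquad M\mathcal K_k\subseteq\mathcal K_k+M\mathcal B. \tag{A12}
$$

*Step 2: extension to a subspace of small deviance.* We claim that for each $j\ge1$ there is a subspace $\mathcal V\supseteq\mathcal K_k$ with

$$
\dim\mathcal V\le2k+p+pj,\qquad\Delta(\mathcal V)\le p\ell^2/(4j).
$$

This is trivial if $\mathcal K_k=\mathbb R^d$. Otherwise let $K$ and $K_0$ be orthonormal bases of $\mathcal K_k$ and its complement. Because $K_0^TB=0$, the deflated pair satisfies

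$$
N_{\mathcal K_k}-M_{\mathcal K_k}=K_0^TMK(K^TMK)^{-1}K^TMK_0.
$$

By (A12) this matrix has rank at most $p$. Also $\kappa(M_{\mathcal K_k})\le\kappa(M)$. Proposition 1 for the deflated pair, together with (2.2), proves the claim.

*Step 3: the recursion.* Write $\mathcal V=\mathcal S_k\oplus G_{0k}\mathcal W$. By (2.2) and Proposition 4,

$$
\Delta_k-\Delta(\mathcal V)=-J_{\mathcal S_k}(\mathcal W)\le(k+p+pj)\gamma_k.
$$

By (A10),

$$
\Delta_k\le(k+2p)\gamma_k+p\ell\sqrt{\gamma_k}.
$$

Put $a_k=(k+2p-1)\Delta_k$. Then

$$
a_{k+1}-a_k=\Delta_k-(k+2p)\gamma_k\le p\ell\sqrt{\gamma_k}.
$$

If $a_{k+1}>a_k$, the equality shows that $\gamma_k<\Delta_k/(k+2p)\le a_k/(k+1)^2$. In all cases, therefore, $a_{k+1}\le a_k+p\ell\sqrt{a_k}/(k+1)$, and so

$$
\sqrt{a_{k+1}}\le\sqrt{a_k}+\frac{p\ell}{2(k+1)}.
$$

Sum over $k<u$, and use $a_0\le2p\Delta_0$ and $a_u\ge u\Delta_u$. ∎

### A.8 Proposition 7

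Let $\Sigma$ and $S$ be the population and sample covariance matrices of $(X,Y)$. Then $nS$ is distributed as $\Sigma^{1/2}G^TG\Sigma^{1/2}$, where $G$ is an $(n-1)\times(d+p)$ standard normal matrix.

With probability at least $1-2e^{-t^2/2}$, all singular values of $G$ lie within $\sqrt{d+p}+t$ of $\sqrt{n-1}$ (Davidson and Szarek 2001, Theorem II.13). On this event $c\Sigma\le S\le ce^{2\tau}\Sigma$ for some $c>0$. These inequalities pass to principal submatrices and Schur complements, so $\widehat\ell\le\ell+2\tau$.

Fix $\mathcal S$. Write the ordered canonical correlations between $(X,\Gamma^TY)$ and $\Gamma_0^TY$ as $\tanh\zeta_i$. There are at most $p+\dim\mathcal S$ of them, and $\Delta(\mathcal S)=\sum_i2\log\cosh\zeta_i$.

Let $R=\mathrm{diag}(I_p,P-Q)$. In canonical coordinates one sees that the eigenvalues of $\Sigma$ relative to $R\Sigma R$ are $e^{\pm2\zeta_i}$, together with ones. Replacing $\Sigma$ by $S$ multiplies each Rayleigh quotient by a factor in $[e^{-2\tau},e^{2\tau}]$. The minimax principle gives $|\widehat\zeta_i-\zeta_i|\le\tau$.

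The function $\sqrt{2\log\cosh\zeta}$ is 1-Lipschitz on $[0,\infty)$, since $\tanh^2\zeta\le2\log\cosh\zeta$. The triangle inequality for the Euclidean norm completes the proof. ∎

### A.9 Proposition 8

(i) Comparing $\widehat u$ with the subspace in Proposition 1 gives $c_n\widehat u\le c_npj+np\widehat\ell^{\,2}/(4j)$ for every $j$. Apply (A10) with $\gamma=c_n/n$.

(ii) Here $n\widehat M$ is a standard Wishart matrix with $n-p-1$ degrees of freedom. Also $\widehat U=\widehat B\widehat B^T$, where $\sqrt n\,\widehat B$ is an independent $d\times p$ standard normal matrix.

The empirical spectral distribution of $\widehat M$ converges in probability to the Marchenko–Pastur law. Its density is positive on $((1-\sqrt y)^2,(1+\sqrt y)^2)$, and the extreme eigenvalues converge to the endpoints (Bai and Silverstein 2010, Chapters 3 and 5). For bounded continuous $f$, conditionally on $\widehat M$, the matrix $\widehat B^Tf(\widehat M)\widehat B$ has mean $n^{-1}\mathrm{tr}f(\widehat M)\,I_p$ and entries of variance $O(d/n^2)$. Hence every subsequence has a further subsequence on which Condition S holds almost surely with $L>0$.

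Work on such a subsequence and fix $k$. Proposition 2(i) and monotonicity in $u$ give $\varepsilon=\liminf\widehat\Delta_k^*>0$. By Proposition 1 there is a fixed $u$ with $\limsup\widehat\Delta_u^*<\varepsilon/2$. Since $c_nu/n\to0$, this $u$ eventually has a smaller criterion value than every dimension at most $k$. Thus $\widehat u\to\infty$ almost surely on the subsequence, which proves convergence in probability. ∎

## References

Bai, Z. and Silverstein, J. W. (2010). *Spectral Analysis of Large Dimensional Random Matrices*. Second edition. Springer, New York.

Barron, A. R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory*, **39**, 930–945.

Cook, R. D., Forzani, L. and Su, Z. (2016). A note on fast envelope estimation. *Journal of Multivariate Analysis*, **150**, 42–54. arXiv:1509.03767.

Cook, R. D., Helland, I. S. and Su, Z. (2013). Envelopes and partial least squares regression. *Journal of the Royal Statistical Society B*, **75**, 851–877.

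Cook, R. D., Li, B. and Chiaromonte, F. (2010). Envelope models for parsimonious and efficient multivariate linear regression (with discussion). *Statistica Sinica*, **20**, 927–1010.

Cook, R. D. and Zhang, X. (2016). Algorithms for envelope estimation. *Journal of Computational and Graphical Statistics*, **25**, 284–300. arXiv:1403.4138.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 317–366. North-Holland, Amsterdam.

de Jong, S. (1993). SIMPLS: an alternative approach to partial least squares regression. *Chemometrics and Intelligent Laboratory Systems*, **18**, 251–263.

Deift, P. and Simon, B. (1983). Almost periodic Schrödinger operators III. The absolutely continuous spectrum in one dimension. *Communications in Mathematical Physics*, **90**, 389–411.

Jones, L. K. (1992). A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. *Annals of Statistics*, **20**, 608–613.

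Kato, T. (1976). *Perturbation Theory for Linear Operators*. Second edition. Springer, Berlin.

Meyer, Y. (1992). *Wavelets and Operators*. Cambridge University Press.

Putnam, C. R. (1967). *Commutation Properties of Hilbert Space Operators and Related Topics*. Springer, Berlin.

Ruhe, A. (1984). Rational Krylov sequence methods for eigenvalue computation. *Linear Algebra and its Applications*, **58**, 391–405.

Shamis, M. and Sodin, S. (2011). On the measure of the absolutely continuous spectrum for Jacobi matrices. *Journal of Approximation Theory*, **163**, 491–504.

Spitzer, F. (1956). A combinatorial lemma and its application to probability theory. *Transactions of the American Mathematical Society*, **82**, 323–339.

Su, Z. and Cook, R. D. (2011). Partial envelopes for efficient estimation in multivariate linear regression. *Biometrika*, **98**, 133–146.

Voiculescu, D. (1979). Some results on norm-ideal perturbations of Hilbert space operators. *Journal of Operator Theory*, **2**, 3–37.

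von Neumann, J. (1935). *Charakterisierung des Spektrums eines Integraloperators*. Hermann, Paris.

Zhang, X., Deng, K. and Mai, Q. (2023). Envelopes and principal component regression. *Electronic Journal of Statistics*, **17**, 2447–2484.

Zhang, X. and Mai, Q. (2018). Model-free envelope dimension selection. *Electronic Journal of Statistics*, **12**, 2193–2216. arXiv:1709.03945.
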